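# Contextual Decision Processes with Low-Rank Transitions are PAC-Learnable from Bellman Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration algorithms based on Bellman rank need a candidate value function that satisfies the Bellman equations. We ask whether a candidate that satisfies one side of them, by never promising more than it delivers, is enough. It is, if the inequality holds at every context and the transitions have rank $M$. With $N$ candidates, $K$ actions and horizon $H$, our algorithm comes within $\epsilon$ of the best such promise in $\tilde O(MH^3K\log N/\epsilon^2)$ episodes. It also has $\sqrt T$ regret when the dynamics change adversarially. Consequently, if one function in the class is within an unknown distance $\theta$ of $Q^\star$ in a low-rank MDP, we learn a policy with suboptimality $2H\theta+\epsilon$. No completeness assumption is used, the usual factor $\sqrt M$ is absent, and the constant $2$ is optimal. Exponential lower bounds show that the inequality cannot be weakened to an average over greedy roll-ins, and that transition rank cannot be weakened to Bellman rank.

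## 1 Introduction

Does systematic exploration need Bellman equations, or would Bellman inequalities do?

The OLIVE algorithm of Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017) discards a value function whose average Bellman error is far from zero in either direction. Only one direction does harm. By their Lemma 1, a function's predicted value minus the value of its policy is the sum of its Bellman errors. A function whose errors are never positive therefore delivers at least what it predicts. The other direction serves only to make the volumetric argument progress.

Two-sided tests have a price. If the Bellman rank is $M$ and the equations hold up to $\theta$, the robust variant OLIVER loses $8H\sqrt M\theta$, and it must be told $\theta$. A learner that could use inequalities would subtract $\theta$ for each remaining step and lose only $O(H\theta)$. It could also use value functions that are far from correct but err on the cautious side.

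**A one-sided assumption.** We call a candidate a *subsolution* if its prediction at every context is at most the expected reward plus its next prediction. We compete with the best prediction made by a subsolution and assume nothing about the other candidates. The next-context distributions are required to span a space of dimension $M$, which we call the *transition rank*.

| Where the inequality holds | Bellman rank $M$ | Transition rank $M$ |
|---|---|---|
| On average, under greedy roll-ins | $2^{\Omega(M)}$ (Theorem 2) | $2^{\Omega(M)}$ (Theorem 2) |
| At every context | $2^{\Omega(M)}$ (Theorem 3) | $\tilde O(MH^3K\log N/\epsilon^2)$ (Corollary 1) |

*Table 1. Episodes needed to learn from Bellman inequalities. The lower bounds have $K=2$, constant $\epsilon$, and $H,\log N=O(M)$.*

**An algorithm.** Our algorithm, RELAY, treats predictions as bids. At each step it follows a random candidate from roughly the top $1/(4MH)$ fraction of bidders, so a shortfall in reward counts against many candidates at once. The danger is that value is lost when control passes to the next step's winners. Our main structural result shows that, under low transition rank, few candidates can cause such a loss.

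**Guarantees.** RELAY has regret $\tilde O(\sqrt{MH^3KT\log N})$ against the best subsolution. This gives the optimal sensitivity to misspecification of $Q^\star$ in low-rank MDPs. It also gives $\sqrt T$ regret in low-rank zero-sum games against an adaptive opponent whose actions are never observed. Like OLIVE, the algorithm enumerates the class, so the results are statistical and not computational.

**Related work.** Later frameworks retain two-sided conditions, including Bellman eluder dimension (Jin, Liu and Miryoosefi, 2021), bilinear classes (Du et al., 2021) and model-free decision-estimation methods (Foster et al., 2023; Liu, Wei and Zimmert, 2025). Misspecification is typically multiplied by a power of the dimension, even for linear classes (Jin et al., 2020; Zanette et al., 2020). Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020) use nearly orthogonal vectors to show that such a factor can be necessary. Our lower bounds borrow that device, and one of them also uses a rich-observation lock in the style of Sekhari et al. (2021).

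The closest positive result is that of Amortila, Cao and Krishnamurthy (2024). They avoid amplification under coverability, a weaker structural condition than ours, but require the Bellman backup of *every* candidate to be uniformly close to the class. Dong, Van Roy and Zhou (2019) avoid it for a known state aggregation.

Several ingredients of RELAY are old. Following the highest of several value functions underlies generalized policy improvement (Barreto et al., 2017). Bidding for control goes back to Holland (1985) and Baum (1999). The importance weights use implicit exploration (Kocák et al., 2014; Neu, 2015). Proposition 2 combines the tail-average identity of Rockafellar and Uryasev (2000) with the total-sensitivity bound for subspaces (Langberg and Schulman, 2010).

## 2 Contextual Decision Processes and Bellman Inequalities

### 2.1 Model

A contextual decision process (CDP) has a context space $\mathcal X$, a set of $K$ actions and a horizon $H$. Each context records its level. An episode starts with $x_1$ drawn independently from a fixed distribution. At level $h$ the agent sees $x_h$, plays $a_h$, and receives $r_h$ and $x_{h+1}$. Rewards are nonnegative and sum to at most $1$ in each episode.

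Just before $a_h$ is chosen, the past determines a *kernel* $P$, where $P(\cdot\mid a)$ is the conditional law of $(r_h,x_{h+1})$ if $a$ is played. Let $\mathcal P(x)$ be the set of kernels that can occur at context $x$. In an MDP this set has one element. In the CDPs of Jiang et al., the kernel may depend on the current episode's history, and we call these processes *stationary*. We also allow it to depend on earlier episodes.

### 2.2 Candidates and Subsolutions

The learner has a class $\mathcal F$ of $N$ *candidates* $f=(\pi_f,g_f)$. Here $\pi_f(\cdot\mid x)$ is a possibly randomized policy, $g_f:\mathcal X\to[0,1]$, and $g_f(x_{H+1})=0$. A Q-value function gives a candidate through its greedy policy and its maximum over actions. The predicted value of $f$ is $V_f=\mathbb E\,g_f(x_1)$.

In a stationary process, the average Bellman error $\mathcal E(f,\pi,h)$ is the mean of $g_f(x_h)-r_h-g_f(x_{h+1})$ when $\pi$ chooses the first $h-1$ actions and $\pi_f$ chooses $a_h$. The *Bellman rank* is the largest rank of the $H$ matrices $[\mathcal E(f,\pi_{f'},h)]_{f,f'}$. A candidate is *$\theta$-valid* if all entries in its rows have magnitude at most $\theta$.

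**Definition 1 (Subsolution).** A candidate $f$ is a *subsolution* if, for every context $x$ and every $P\in\mathcal P(x)$,
$$g_f(x)\le\sum_a\pi_f(a\mid x)\,\mathbb E_{(r,x')\sim P(\cdot\mid a)}\big[r+g_f(x')\big].$$
Let $f^\star$ maximize $V_f$ among the subsolutions in $\mathcal F$, and put $V^{\rm sub}=V_{f^\star}$.

We include a candidate with $g_f\equiv0$, so $f^\star$ always exists.

**Example 1.** In an MDP, $(\pi,V^\pi)$ is a subsolution for every policy $\pi$. It remains one if $V^\pi$ is scaled down, is computed with a discount factor, or is replaced by its worst case over a set of kernels containing the true one at each context. It also remains one if $V^\pi$ is set to zero on the contexts that $\pi$ cannot reach. These candidates can have average Bellman errors of constant size.

Definition 1 and validity are incomparable: ours is one-sided, while validity is only required on average. Both hold for $Q^\star$.

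## 3 Transition Rank and Outliers

For $2\le h\le H$, let $\mathcal N_h$ be the set of laws of $x_h$ produced by some kernel and action at level $h-1$. Proofs for this section are in Appendix B.

**Definition 2 (Transition rank).** The process has transition rank at most $M$ if each $\mathcal N_h$ spans a space of signed measures of dimension at most $M$.

The learner does not know this space. The condition covers the finite-action models that motivated Bellman rank.

**Proposition 1.** The transition rank of an MDP is at most the rank of its transition matrix. When the context is the current observation, the transition rank of a POMDP is at most its number of hidden states, and that of a rank-$d$ predictive state representation is at most $dK$.

We use only one consequence of low rank. For a finite set $A$ of candidates and $1\le k\le|A|$, let $\operatorname{top}_kA(x)$ be the mean of the $k$ largest values among $(g_f(x))_{f\in A}$.

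**Definition 3 (Outliers).** A candidate $f\in A$ is an *$\eta$-outlier* of $(A,k)$ at level $h$ if
$$\mathbb E_\nu\,g_f>\mathbb E_\nu\operatorname{top}_kA+\eta\qquad\text{for some }\nu\in\mathcal N_h.$$
The process has *outlier bound* $(M,\eta)$ if, for all $A$, $k$ and $h$, there are at most $Mk$ such candidates.

There are never outliers when $k=1$.

**Proposition 2 (Few outliers).** A process with transition rank at most $M$ has outlier bound $(M,0)$.

It matters that the top $k$ are chosen separately at each context. If expectations were taken first, exponentially many candidates could each be the best for some $\nu$.

**Proposition 3 (Approximate rank).** Suppose that, for each $h$, every $\nu\in\mathcal N_h$ is within $\ell_1$ distance $\eta_0\le1$ of one $M$-dimensional space of signed measures. Then the process has outlier bound $(2M/\kappa,\ \eta_0+\kappa)$ for every $\kappa>0$.

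## 4 Algorithm and Main Results

### 4.1 Algorithm

RELAY takes an outlier bound $(M,\eta)$ with $M\ge1$ and $\eta\in[0,1]$, a number of episodes $T$, a failure probability $\delta$, and estimates $\hat V_f\in[0,1]$. Set
$$\ell=\ln\frac{20HT^2}{\delta},\qquad L=\log_2(2N),\qquad \rho=60\,\ell\sqrt{\frac{MH^3KL}{T}},\qquad\gamma_\tau=\sqrt{\frac{MH\ell}{K\tau}}.$$

**Algorithm 1 (RELAY).** Place each $f$ in bucket $\lfloor\hat V_f/\rho\rfloor$. Repeat the following *epoch* until $T$ episodes have been played.

1. **Initialize.** Let $G$ be the highest nonempty bucket, $n=|G|$ and $k=\max\{1,\lfloor n/(4MH)\rfloor\}$. Set $A_1=\dots=A_H=G$. For each $f\in G$, set the *accounts* $D_{f,h}$ ($h\le H$) and $S_{f,h}$ ($h<H$) to zero. Repeat Steps 2–5 for $\tau=1,2,\dots$
2. **Play** an episode. Write $\bar g_h=\operatorname{top}_kA_h$ and $\bar g_{H+1}=0$. At level $h$, let $B_h$ be the $k$ members of $A_h$ with the largest $g_f(x_h)$, breaking ties by a fixed order. Draw $a_h$ from $\bar\pi_h=\frac1k\sum_{f\in B_h}\pi_f(\cdot\mid x_h)$.
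3. **Charge** each $f\in B_h$, for every $h$. With
$$w_{f,h}=\frac{\pi_f(a_h\mid x_h)}{\bar\pi_h(a_h)+\gamma_\tau},\qquad u_{f,h}=\sum_a\frac{\pi_f(a\mid x_h)}{\bar\pi_h(a)+\gamma_\tau},$$
update
$$D_{f,h}\leftarrow D_{f,h}+w_{f,h}\big(g_f(x_h)-r_h-g_f(x_{h+1})\big)-6\gamma_\tau u_{f,h},$$
$$S_{f,h}\leftarrow S_{f,h}+w_{f,h}\big(g_f(x_{h+1})-\bar g_{h+1}(x_{h+1})-\eta\big)-6\gamma_\tau u_{f,h}\qquad(h<H).$$
4. **Learn.** If $D_{f,h}>\ell/\gamma_\tau$, *eliminate* $f$: delete it from its bucket and from all of $A_1,\dots,A_H$. If $S_{f,h}>\ell/\gamma_\tau$, *suspend* $f$ at level $h$: delete it from $A_1,\dots,A_h$ only.
5. **Check.** If $|A_H|\le n/2$, end the epoch. Otherwise, if $|A_1|<k$, *stall*.

The algorithm also stalls if every bucket is empty. After a stall it acts arbitrarily. The sets always satisfy $A_1\subseteq\dots\subseteq A_H$, and suspensions expire with the epoch.

**Intuition for RELAY.** Suppose the reward falls short of the opening bid. Then either the winners at some level overestimated their own next prediction, or they valued the next context above what the next winners bid for it. The accounts $D$ record the first kind of loss, which a subsolution does not incur in expectation. The accounts $S$ record the second kind, which only outliers incur.

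A candidate suspended at level $h$ keeps bidding at later levels, so its suspension creates no new outliers there. At most $MHk$ candidates are therefore suspended, apart from statistical accidents. The algorithm must either collect what the bucket promises or eliminate half of the bucket.

### 4.2 Regret and Sample Complexity

Let $R_t$ be the total reward in episode $t$.

**Theorem 1.** Suppose the process has outlier bound $(M,\eta)$ and $|\hat V_f-V_f|\le\rho$ for all $f$. With probability at least $1-\delta$, RELAY satisfies
$$T\,V^{\rm sub}-\sum_{t=1}^TR_t\ \le\ \eta HT+5\rho T\ =\ \eta HT+300\,\ell\sqrt{MH^3KT\log_2(2N)}.$$
In particular, this holds with $\eta=0$ when the transition rank is at most $M$.

The estimates $\hat V_f$ need only initial contexts. By Hoeffding's inequality, $\lceil\ln(2N/\delta)/(2\rho^2)\rceil\le\lceil T/2\rceil$ of them suffice with probability $1-\delta$. On a doubling schedule they can be taken from the previous run.

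Below, $\tilde O$ hides factors polylogarithmic in $M,H,K,1/\epsilon,1/\delta$ and $L$.

**Corollary 1 (PAC guarantee).** In a stationary CDP with outlier bound $(M,\eta)$,
$$\tilde O\!\left(\frac{MH^3K\log(2N)}{\epsilon^2}\right)$$
episodes suffice to find, with probability $1-\delta$, a mixture of policies with value at least $V^{\rm sub}-\eta H-\epsilon$.

Three comparisons place this result.

1. OLIVE uses $\tilde O(M^2H^3K\log N/\epsilon^2)$ episodes and needs a valid candidate. In low-rank MDPs, a subsolution thus gives a guarantee that is no worse than the one OLIVE obtains from $Q^\star\in\mathcal F$.
2. The factor $K\log N/\epsilon^2$ is necessary, up to logarithms, already for contextual bandits (Agarwal et al., 2012). We do not claim that $H^3$ is optimal.
3. OLIVE returns some $\pi_f$. The policies of RELAY switch between candidates within an episode.

Neither hypothesis can be replaced by its counterpart in Jiang et al. In the next two statements, $m$ and $d$ are positive integers and $\alpha=\sqrt{3m/d}$. An algorithm *fails to reach $v$* on a family if, on some member, its output has value below $v$ with probability more than $1/2$. Arbitrary output policies are allowed. The proofs are in Appendix A.

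**Theorem 2 (Averages are not enough).** Let $H\ge2m+2$. There are a class of $2^m$ candidates and two families of MDPs with $K=2$ and with transition rank and Bellman rank at most $4d$. Each MDP has a candidate $f$ with $V_f=V^{\pi_f}=1$. For algorithms using at most $2^{m/2-3}-1$ episodes:

* (a) In the first family, $f$ is $(\alpha/H)$-valid, and every algorithm fails to reach $3/4$.
* (b) In the second family, if $d\ge12m$, then $\mathcal E(f,\pi_{f'},h)\le0$ for all $f'$ and $h$, and every algorithm fails to reach $7/8$.

With $M=4d$ and $\theta=\alpha/H$, the loss in (a) is $\Omega(H\sqrt{M/m}\,\theta)$. So OLIVER's $H\sqrt M\theta$ is optimal for $\theta$-validity, up to the square root of the logarithm of the sample size, even with two actions and exactly low-rank transitions.

**Theorem 3 (Bellman rank is not enough).** Let $d\ge48m$ and $H=m+2$. There are a family of deterministic MDPs with $K=2$ and $V^\star=1$, and two classes of size $2^m$ and Bellman rank at most $d+2$. In each MDP, the first class contains a Q-value function within $\alpha/2$ of $Q^\star$ in sup norm, and the second contains a subsolution with $V_f\ge3/4$. Every algorithm using fewer than $2^{m-3}-1$ episodes fails to reach $5/8$.

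## 5 Extensions

Proofs for this section are in Appendix D.

### 5.1 Approximate Realizability and Approximate Rank

**Theorem 4.** Let $\mathcal Q$ be a class of $N$ Q-value functions with values in $[0,1]$, and consider an MDP. Let $\theta=\min_{Q\in\mathcal Q}\|Q-Q^\star\|_\infty$, which the learner need not know.

* (a) If the transition rank is at most $M$, then $\tilde O(MH^3K\log(2N)/\epsilon^2)$ episodes suffice to attain value $V^\star-2H\theta-\epsilon$ with probability $1-\delta$.
* (b) Under the hypothesis of Proposition 3, with $\eta_0$ known, $\tilde O(MH^4K\log(2N)/\epsilon^3)$ episodes suffice to attain value $V^\star-H(2\theta+\eta_0)-\epsilon$ with probability $1-\delta$.
* (c) Fix $\theta\le1/(2H)$ and any number of episodes. Over instances with $M=N=1$, the worst-case expected suboptimality of every algorithm is at least $2(1-1/K)H\theta$.

The loss $2H\theta$ is the classical guarantee for acting greedily on a *known* $\theta$-accurate function (Singh and Yee, 1994). Having to explore, without knowing which function is accurate, adds nothing to it. Under low Bellman rank alone, Theorem 3 forces a loss of $\Omega(\sqrt{M/H}\,\theta)$, which is arbitrarily larger.

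### 5.2 Unobserved Opponents

In a zero-sum Markov game, an opponent chooses $b_h$ simultaneously with $a_h$. The opponent may adapt to everything that happened earlier, and the learner never sees $b_h$.

**Theorem 5.** Suppose the next-state laws $P(\cdot\mid x,a,b)$ span a space of dimension at most $M$ at each level. Suppose $\mathcal F$ contains the minimax value function paired with a policy that is maximin at every state. Then the bound of Theorem 1 holds with $\eta=0$ and with the value of the game in place of $V^{\rm sub}$.

Tian et al. (2021) studied this feedback model for tabular games, and Appel and Kosoy (2025) treat tabular problems with adversarially chosen kernels. The function approximation results of Jin, Liu and Yu (2022) use completeness and observed opponent actions.

### 5.3 Unknown Rank

A stall is observable, so $M$ can be guessed.

**Proposition 4.** Run RELAY with the guess $1$ for $M$, and restart with a doubled guess after each stall. Suppose the estimates $\hat V_f$ have the accuracy required for the first guess. Then the bound of Theorem 1 holds with its second term multiplied by $5$, with probability at least $1-(2+\log_2M)\delta$.

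## 6 Proofs of Main Results

We state three lemmas, proved in Appendix C, and then assemble them. Write $\mathbb E_h$ for expectation conditional on everything before $a_h$ is drawn in the episode under discussion. Put $w_{f,h}=u_{f,h}=0$ for $f\notin B_h$.

### 6.1 Key Lemmas for Theorem 1

In episode $s$ of an epoch, an account changes by $X_s-6\gamma_su_s$, where $X_s$ is the weighted residual in Step 3. Define its centered version
$$W_\tau=\sum_{s\le\tau}\big(X_s-\mathbb E_hX_s-4\gamma_su_s\big).$$
Call $f$ *unlucky* in the epoch if $W_\tau>\ell/\gamma_\tau$ at some time for one of its accounts.

**Lemma 1 (Deviation bound).** With probability at least $1-\delta/2$, in every epoch at most $n/4$ candidates are unlucky and $f^\star$ is not one of them.

No union bound over $\mathcal F$ is needed, because any candidate other than $f^\star$ may be eliminated by mistake.

**Lemma 2 (No stalls).** On the event of Lemma 1, $f^\star$ is never eliminated. If also the outlier bound $(M,\eta)$ holds, RELAY never stalls.

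**Lemma 3 (Reward in an epoch).** Let $b=60\sqrt{MH^3K\ell}$. There are martingale differences $Z_{t,0},\dots,Z_{t,H}$ for the successive episodes $t$, with conditional ranges of length at most $1$ for $Z_{t,0}$ and at most $6$ for the others, with the following property. Over the first $\tau$ episodes of an epoch with population $G$,
$$\sum_tR_t\ \ge\ \tau\min_{f\in G}V_f-\eta H\tau-b\sqrt\tau-\sum_t\sum_{h=0}^HZ_{t,h}.$$

### 6.2 Proof of Theorem 1

Assume $\rho\le1$, since otherwise the claim is trivial. Note that $\rho^2T=b^2L\ell$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-e^{-\ell}\ge1-\delta/2$, every partial sum of the $Z_{t,h}$ is at most
$$\sqrt{(36H+1)T\ell/2}\le5\sqrt{HT\ell}.$$
Work on this event and the event of Lemma 1.

Let $j^\star$ be the bucket of $f^\star$. By Lemma 2, every epoch uses a bucket $j^\star+i$ with $0\le i\le1/\rho$. Any $f$ in that bucket satisfies
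$$V_f\ge(j^\star+i-1)\rho\ge V^{\rm sub}+(i-3)\rho.$$
By Lemma 3, an epoch of length $\tau$ in that bucket has regret, apart from the martingale terms, at most
$$(\eta H+3\rho)\tau+\big(b\sqrt\tau-i\rho\tau\big).$$

Each completed epoch at least halves its bucket, so a bucket has at most $L$ epochs. For $i=0$, the terms $b\sqrt\tau$ sum to at most $b\sqrt{LT}$. For $i\ge1$, we have $b\sqrt\tau-i\rho\tau\le b^2/(4i\rho)$. Since $\rho\ge T^{-1/2}$, we also have $\sum_{1\le i\le1/\rho}1/i\le\ell$. The regret is therefore at most
$$\eta HT+3\rho T+b\sqrt{LT}+\frac{b^2L\ell}{4\rho}+5\sqrt{HT\ell}\ \le\ \eta HT+\Big(3+1+\frac14+\frac1{12}\Big)\rho T.\qquad\blacksquare$$

### 6.3 Proof of Corollary 1

Take the smallest $T$ with $6\rho\le\epsilon$. Estimate the $V_f$ from at most $T$ preliminary episodes, run RELAY, and output the uniform mixture of the policies $\pi_1,\dots,\pi_T$ it used.

In a stationary process, $R_t$ has conditional mean $V^{\pi_t}$. By Azuma–Hoeffding, $\sum_tV^{\pi_t}\ge\sum_tR_t-\rho T$ with probability $1-\delta$. Theorem 1 then gives the claim with failure probability $3\delta$, and we rescale $\delta$. $\blacksquare$

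## 7 Conclusions and Discussions

With low-rank transitions, one candidate that never overpromises is enough for efficient exploration. The factor $\sqrt M$ in OLIVER's guarantee is unavoidable under its assumptions, but it disappears for sup-norm approximation in low-rank MDPs. Three questions remain.

1. Can transition rank be replaced by coverability? Our outlier bounds constrain the next context given each context and action, which coverability does not.
2. In a POMDP, is it enough for the inequality to hold at each hidden state, averaged over the observation? This lies between Theorems 1 and 2.
3. Can the guarantee be attained by a policy $\pi_f$ from the class, or by an algorithm that uses $\mathcal F$ only through a sampling or optimization oracle?

## Appendix

### A Lower Bounds

Let $N=2^m$. There are vectors $v_1,\dots,v_N\in\{\pm1\}^d$ whose correlations $c_{ii'}=\langle v_i,v_{i'}\rangle/d$ satisfy $|c_{ii'}|\le\alpha$ for $i\ne i'$. Indeed, by Hoeffding's inequality, independent uniform vectors fail with probability less than $N^2e^{-\alpha^2d/2}=(4e^{-3/2})^m<1$.

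#### A.1 Proof of Theorem 2

**The MDPs.** Take $p=1/2$ for (a) and $p=3/4$ for (b). Put $J=H-m-1\ge H/2$. The actions are $\pm1$. An instance is given by an index $i^\star\in[N]$ and a function $\varphi:\mathcal Z\to\{0,1\}$ on a large finite set.

* At level $1$, the context is a uniform $j\in[d]$. Call the action $\sigma$. Every later context displays $(j,\sigma)$.
* At levels $2,\dots,m+1$, the context also displays a fresh uniform $\xi\in\{\pm1\}^N$. The episode *opens the lock* if the action equals $\xi(i^\star)$ at all $m$ of these levels.
* A bit $y$ is then set to $1$ if the lock opened. Otherwise it is Bernoulli with mean $p_0=(p-2^{-m})/(1-2^{-m})\le p$. Each of the last $J$ levels pays $y/J$, and there are no other rewards.

To make the contexts Markov, each context after the first also displays a tag $(z,\beta\oplus\varphi(z))$, with $z$ fresh and uniform in $\mathcal Z$. During the lock, $\beta$ records whether all lock actions so far have matched. Afterwards, $\beta=y$.

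Every next-context law is a mixture of $4d$ laws indexed by $(j,\sigma,\beta)$, so the transition rank is at most $4d$. In an MDP, an average Bellman error is linear in the law of $x_h$. Hence the Bellman rank is also at most $4d$.

**The candidates.** Policy $\pi_i$ plays $v_i(j)$ at level $1$, plays $\xi(i)$ in the lock, and plays $+1$ afterwards. Set $g_i=1$ at level $1$. At levels $h\ge2$, set
$$g_i=\min\Big\{1,\frac{H-h+1}{J}\Big\}\cdot\frac{1+\sigma v_i(j)}2.$$
All Bellman errors vanish at levels $h\le m+1$. Candidate $i^\star$ predicts $1$, earns $1$, and has no error on its own roll-in.

A policy $\pi_i$ with $i\ne i^\star$ opens the lock with probability $2^{-m}$, so it has $\mathbb Ey=p$. At each paying level,
$$\mathcal E(f_{i^\star},\pi_i,h)=\frac1J\Big(\frac{1+c_{i^\star i}}2-p\Big).$$
For $p=1/2$, this has magnitude at most $\alpha/(2J)\le\alpha/H$. For $p=3/4$ and $d\ge12m$, we have $\alpha\le1/2$, so it is nonpositive.

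**Hardness.** Draw $i^\star$ and $\varphi$ uniformly. Let the algorithm use $n$ episodes, and then run its output for one more. Consider a reference process in which tags are independent and uniform and $y$ is always Bernoulli with mean $p_0$. Its transcript is independent of $i^\star$. The two processes can be coupled until the lock first opens or some $z$ repeats. A repeat has arbitrarily small probability when $\mathcal Z$ is large.

In one reference episode, each index $i$ receives an independent uniform string of $m$ signs. Let $F_\omega$ be the fraction of indices with string $\omega$. Whatever the actions are, they match at most a fraction $\max_\omega F_\omega$ of the indices, and
$$\mathbb E\max_\omega F_\omega\le\Big(\mathbb E\sum_\omega F_\omega^2\Big)^{1/2}\le(1/N+2^{-m})^{1/2}=2^{(1-m)/2}.$$

If $n+1\le2^{m/2-3}$, the last episode of the real process thus opens the lock with probability at most $2^{-5/2}+o(1)<1/4$. By Markov's inequality, with probability more than $1/2$ the output policy opens the lock with probability below $1/2$. Such a policy has value below $(1+p)/2$. The same conclusion holds for some fixed instance. $\blacksquare$

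#### A.2 Proof of Theorem 3

**The MDPs.** The first $m$ actions select a leaf $x\in[N]$ of a binary tree. At the leaf, the two actions are *cash* and *wait*. Cashing at a secret leaf $i^\star$ pays $1/2$. The process then moves to $(x,\text{cash})$ or $(x,\text{wait})$, where every action pays $1/2$. There are no other rewards.

**The first class.** At levels up to $m+1$, let $Q_i=1$ on the context-action pairs that follow the path to leaf $i$ and cash there, and let $Q_i=1/2$ elsewhere. At leaves, break ties in favor of waiting. At level $H$, let $Q_i=(1-c_{ix})/2$ at $(x,\text{wait})$ for $x\ne i$, and let $Q_i=1/2$ otherwise. Then $\|Q_{i^\star}-Q^\star\|_\infty\le\alpha/2$.

The Bellman errors vanish at levels up to $m$. They also vanish at level $H$, because every greedy roll-in cashes. At level $m+1$, the error of $Q_i$ under the roll-in to leaf $x$ is
$$\tfrac12c_{ix}-\tfrac12\mathbf 1[i=x=i^\star].$$
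This matrix has rank at most $d+1$.

**The second class.** Subtract $\alpha$ from every prediction at levels up to $m+1$, and subtract $\alpha/2$ at level $H$. Since $\alpha\le1/4$, the predictions stay in $[0,1]$. The errors at each of the last two levels fall by $\alpha/2$, which raises the rank by at most one.

Before the shift, candidate $i^\star$ had pointwise errors of at most $\alpha/2$ at those two levels and zero elsewhere. It is now a subsolution, and it predicts $1-\alpha\ge3/4$.

**Hardness.** All instances look identical until the agent cashes at $i^\star$. For uniform $i^\star$, this happens within $n+1$ episodes with probability at most $(n+1)/N<1/8$. A policy with value at least $5/8$ must cash there with probability at least $1/4$. Markov's inequality finishes the proof as in A.1. $\blacksquare$

### B Models with Few Outliers

**Proof of Proposition 1.** In an MDP, $\mathcal N_h$ consists of rows of the transition matrix. In a POMDP, it consists of mixtures of the emission distributions. In a predictive state representation, for each of the $K$ actions, the law of the next observation is linear in a $d$-dimensional state. $\blacksquare$

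The other two proofs use Auerbach's lemma. Every finite-dimensional normed space has a basis of unit vectors $\beta_j$ such that each $v$ equals $\sum_jc_j\beta_j$ with $|c_j|\le\|v\|$. To see this, choose unit vectors with the largest absolute determinant and apply Cramer's rule.

Fix $A$, $k$ and $h$. Let $q(x)$ be the $k$-th largest of the values $g_f(x)$, and put $e_f=(g_f-q)_+$. Then, pointwise,
$$g_f\le q+e_f,\qquad\operatorname{top}_kA=q+\frac1k\sum_{f'\in A}e_{f'},\qquad\sum_{f'\in A}e_{f'}\le k.\tag{1}$$

**Proof of Proposition 2.** The nonnegative vectors $v(\nu)=(\mathbb E_\nu e_f)_{f\in A}$ are linear in $\nu$. They therefore span a subspace of $\mathbb R^A$ of dimension at most $M$. Take an Auerbach basis of this subspace in the $\ell_1$ norm, and put $s_f=\sum_j|\beta_j(f)|$. Then
$$\sum_fs_f\le M,\qquad v_f(\nu)\le s_f\|v(\nu)\|_1\quad\text{for all }f,\nu.$$
If $\nu$ witnesses that $f$ is a $0$-outlier, (1) gives $v_f(\nu)>\|v(\nu)\|_1/k$. Hence $s_f>1/k$, which can hold for at most $Mk$ candidates. $\blacksquare$

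**Proof of Proposition 3.** Take an Auerbach basis of the approximating space in the $\ell_1$ norm. The measure $\mu=2\sum_j|\beta_j|$ has mass at most $2M$. Each approximant $\tilde\nu$ has norm at most $2$, so $|\tilde\nu|\le\mu$.

Suppose $\nu$ witnesses that $f$ is an $(\eta_0+\kappa)$-outlier. By (1),
$$\eta_0+\kappa<\mathbb E_\nu e_f\le\eta_0+\int e_f\,d\mu.$$
Since $\sum_f\int e_f\,d\mu\le2Mk$, there are at most $2Mk/\kappa$ such candidates. $\blacksquare$

### C Auxiliary Proofs of the Main Lemmas

We suppress $x_h$ in $\pi_f(a\mid x_h)$.

**Proof of Lemma 1.** Condition on the start of an epoch. Fix an account of $(f,h)$ and a time $\tau\le T$. Set $X_s=u_s=0$ after the epoch ends.

Both residuals in Step 3 lie in $[-2,1]$, and the weight in episode $s$ is at most $1/\gamma_s$. So for $s\le\tau$ we have $\gamma_\tau X_s\le1$, and
$$\mathbb E_hX_s^2\le4\cdot\mathbf 1[f\in B_h]\sum_a\frac{\bar\pi_h(a)\pi_f(a)^2}{(\bar\pi_h(a)+\gamma_s)^2}\le4u_s.$$
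The inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$\mathbb E_h\exp\big(\gamma_\tau(X_s-\mathbb E_hX_s)\big)\le\exp(4\gamma_\tau^2u_s)\le\exp(4\gamma_\tau\gamma_su_s).$$
As $u_s$ is determined before $a_h$ is drawn, it follows that $\mathbb E\,e^{\gamma_\tau W_\tau}\le1$. Hence $\Pr[W_\tau>\ell/\gamma_\tau]\le e^{-\ell}$.

A given candidate is therefore unlucky with probability at most $2HTe^{-\ell}$. By Markov's inequality, more than $n/4$ are unlucky with probability at most $8HTe^{-\ell}$. There are at most $T$ epochs, so the total failure probability is at most $10HT^2e^{-\ell}=\delta/2$. $\blacksquare$

**Proof of Lemma 2.** *The subsolution survives.* Suppose $f^\star\in B_h$ in episode $s$. Let $\lambda(a)\ge-2$ be the conditional mean of $g_{f^\star}(x_h)-r_h-g_{f^\star}(x_{h+1})$ given $a_h=a$. Definition 1 says that $\sum_a\pi_{f^\star}(a)\lambda(a)\le0$. For the account $D_{f^\star,h}$, this gives
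$$\mathbb E_hX_s=\sum_a\pi_{f^\star}(a)\Big(1-\frac{\gamma_s}{\bar\pi_h(a)+\gamma_s}\Big)\lambda(a)\le2\gamma_su_s.$$
The same bound is trivial if $f^\star\notin B_h$. Thus $D_{f^\star,h}\le W_\tau\le\ell/\gamma_\tau$ at all times. So $f^\star$ is never eliminated, and some bucket is always nonempty.

*Suspended candidates are outliers.* Consider the sets at an execution of Step 5, and suppose $|A_{h+1}|\ge k$. Let $f\in A_{h+1}\setminus A_h$ not be unlucky. Elimination, or suspension at a later level, would have removed $f$ from $A_{h+1}$. So it was the account $S_{f,h}$ that crossed its threshold.

The centered version of that account did not cross, so $\mathbb E_hX_s>0$ in some episode $s$ of this epoch. This conditional mean is a nonnegative combination of quantities $\mathbb E_\nu[g_f-\bar g_{h+1}]-\eta$ with $\nu\in\mathcal N_{h+1}$, where $\bar g_{h+1}$ is the function used in episode $s$. One of these quantities is positive.

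Within an epoch, $k$ is fixed and $A_{h+1}$ only shrinks. The current $\operatorname{top}_kA_{h+1}$ is therefore pointwise at most that earlier $\bar g_{h+1}$. Hence $f$ is an $\eta$-outlier of the current pair $(A_{h+1},k)$.

*Enough bidders remain.* Suppose $|A_H|>n/2$, so that $|A_H|\ge k$. We show $|A_h|\ge k$ by backward induction. Assume this for all later levels. Then every member of $A_H\setminus A_h$ is unlucky or is an outlier at one of at most $H-1$ levels.

If $k=1$, there are no outliers, so $|A_h|>n/2-n/4>0$. If $k>1$, then $n/4\ge MHk$, and
$$|A_h|>\frac n2-\frac n4-(H-1)Mk\ge Mk\ge k.$$
Thus $|A_1|\ge k$, and the algorithm does not stall. $\blacksquare$

**Proof of Lemma 3.** Consider episode $s$ of the epoch, with global index $t$. The definition of $\bar\pi_h$ gives
$$\frac1k\sum_fw_{f,h}\le1,\qquad\frac1k\sum_fu_{f,h}\le K.\tag{2}$$
Define
$$\Delta_h=\bar g_h(x_h)-r_h-\bar g_{h+1}(x_{h+1}),\qquad Y_h=\frac1k\sum_fw_{f,h}\big(g_f(x_h)-r_h-\bar g_{h+1}(x_{h+1})\big).$$
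Both lie in $[-2,1]$. Telescoping gives $R_t=\bar g_1(x_1)-\sum_h\Delta_h$.

Let $\lambda_f(a)\le1$ be the conditional mean of $g_f(x_h)-r_h-\bar g_{h+1}(x_{h+1})$ given $a_h=a$. Both $\bar g_h(x_h)$ and $\bar\pi_h$ are averages over $B_h$, so
$$\mathbb E_h\Delta_h=\frac1k\sum_{f\in B_h}\sum_a\pi_f(a)\lambda_f(a).$$
The expression for $\mathbb E_hY_h$ has the extra factor $\bar\pi_h(a)/(\bar\pi_h(a)+\gamma_s)$ in each term. Hence
$$\mathbb E_h[\Delta_h-Y_h]\le\sum_a\frac{\gamma_s\bar\pi_h(a)}{\bar\pi_h(a)+\gamma_s}\le K\gamma_s.$$

Put $Z_{t,h}=\Delta_h-Y_h-\mathbb E_h[\Delta_h-Y_h]$ and $Z_{t,0}=\mathbb E_{x_1}\bar g_1(x_1)-\bar g_1(x_1)$. These have the stated ranges. The function $\bar g_1$ is pointwise at least the mean of $g_f$ over $A_1$, so $\mathbb E_{x_1}\bar g_1\ge\min_{f\in G}V_f$. Therefore
$$R_t\ge\min_{f\in G}V_f-\sum_hY_h-HK\gamma_s-\sum_{h=0}^HZ_{t,h}.\tag{3}$$

It remains to bound the $Y_h$. Add the two updates in Step 3, or use only $D$ when $h=H$. By (2),
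$$Y_h\le\frac1k\big(\text{total change of the level-}h\text{ accounts}\big)+\eta+12K\gamma_s.\tag{4}$$

An account of $(f,h)$ changes only while $f\in A_h$, and so only if it has not yet crossed its threshold. It then rises by at most $1/\gamma_s$. The thresholds increase with time, so after $\tau$ episodes every account is at most $(\ell+1)/\gamma_\tau\le2\ell/\gamma_\tau$.

There are at most $2Hn$ accounts. Also $n/k\le8MH$ and $\sum_{s\le\tau}\gamma_s\le2\tau\gamma_\tau$. Summing (4) gives
$$\sum_{s\le\tau}\Big(\sum_hY_h+HK\gamma_s\Big)\le\eta H\tau+\frac{32MH^2\ell}{\gamma_\tau}+26HK\tau\gamma_\tau=\eta H\tau+58\sqrt{MH^3K\ell\tau}.$$
Substituting this into the sum of (3) proves the lemma. $\blacksquare$

### D Proofs of Extensions

**Proof of Theorem 4.** For each $Q\in\mathcal Q$ and each multiple $\theta'\in[0,2]$ of $\epsilon/(4H)$, form a candidate with the greedy policy of $Q$ and with
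$$g(x)=\Big(\max_aQ(x,a)-c_h\Big)_+,\qquad c_h=\big(2(H-h)+1\big)\theta',$$
at level $h$. There are $O(NH/\epsilon)$ candidates.

Consider the best $Q$ and a grid point $\theta'\in[\theta,\theta+\epsilon/(4H)]$. For $h<H$, taking expectations under the greedy action,
$$\max_aQ(x,a)-c_h\le\mathbb E[r+V^\star(x')]+\theta'-c_h\le\mathbb E\Big[r+\max_aQ(x',a)-c_{h+1}\Big]\le\mathbb E[r+g(x')].$$
For $h=H$, the left side is at most $\mathbb Er$. The right sides are nonnegative, so the inequalities survive taking positive parts. This candidate is thus a subsolution. It predicts at least
$$V^\star-\theta'-c_1=V^\star-2H\theta'\ge V^\star-2H\theta-\epsilon/2.$$

For (a), apply Proposition 2 and Corollary 1 with accuracy $\epsilon/2$. For (b), apply Proposition 3 with $\kappa=\epsilon/(4H)$ and Corollary 1 with accuracy $\epsilon/4$. If $\eta_0+\kappa>1$, the claim is trivial.

For (c), let the context at each level be uniform on a set of size $n_0$, whatever the past. Give each context an independent uniform good action, which pays $2\theta$, and let the other actions pay $0$. The single function $Q=2\theta(H-h)+\theta$ is at distance $\theta$ from $Q^\star$.

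At a context not seen in $n$ training episodes, any algorithm picks the good action with probability $1/K$. Its expected suboptimality is at least $2H\theta(1-1/K)(1-n/n_0)$. Let $n_0\to\infty$. $\blacksquare$

**Proof of Theorem 5.** Given the learner's past, $b_h$ is independent of $a_h$. The learner's kernel is therefore a mixture over $b$ of the game's kernels, and the transition rank is at most $M$. The maximin policy and minimax value satisfy the inequality of Definition 1 against each $b$, and hence against each mixture. Apply Theorem 1. $\blacksquare$

**Proof of Proposition 4.** The proof of Theorem 1 uses the outlier bound only to exclude stalls. With probability $1-\delta$, a run with guess $M'$ therefore has regret, up to its stall, at most $\eta H$ per episode plus $300\,\ell\sqrt{M'H^3KTL}$. On the same event, it does not stall if $M'\ge M$.

There are at most $2+\log_2M$ guesses up to the first one that is at least $M$, and their square roots sum to less than $5\sqrt M$. A union bound completes the proof. $\blacksquare$
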